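\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title[Stopping games with infinitely many players]{Non-zero-sum stopping games in continuous time with infinitely many players}
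\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a filtered probability space satisfying the usual conditions and an arbitrary set $I$ of players, we study the stopping game in which player $i$ receives $\E[U^i(\tau)]$, where $\tau$ lists the times at which all the players stop, and everyone may react to earlier stops. The payoffs are product measurable and have a common integrable bound. No continuity in the opponents' times is required. We prove that pure $\eps$-Nash equilibria exist for every $\eps>0$ in two situations. In the first, $U^i$ is right continuous in player $i$'s own time, uniformly in $i$ and in the opponents' times. In the second, $U^i$ is continuous in the own time on $[0,\infty]$, uniformly in the opponents' times but not necessarily in $i$, and $\cF_t$ is atomless for every $t>0$. For infinite $I$, the second result fails on every filtration that does not have this property.
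\end{abstract}
\maketitle

\section{Introduction}
Let $(\Omega,\cF,(\cF_t)_{t\in[0,\infty]},\PP)$ be a filtered probability space and let $I$ be a set of players, of any cardinality. Each player stops at most once, and player $i$ wants to maximize $\E[U^i(\tau)]$, where $\tau=(\tau_j)_{j\in I}$ collects the times of all the stops. Play thus goes on after the first stop, and a player may revise her plan whenever somebody else stops. Zhou \cite{Z1} introduced this non-zero-sum game for two players and proved that it has pure $\eps$-Nash equilibria when $\Omega$ is countable and the payoffs are bounded and uniformly continuous in both times, with a deterministic modulus. The sequel \cite{Z2} treats finitely many players under assumptions of the same kind.

We remove the restrictions on $I$ and $\Omega$, and we drop continuity in the opponents' times. For product measurable payoffs with a common integrable bound, we prove two theorems.
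\begin{itemize}
\item If $U^i$ is right continuous in $t_i$, uniformly in $i$ and in the opponents' times, then pure $\eps$-Nash equilibria exist for all $\eps>0$ (Theorem~\ref{t1}).
\item If $U^i$ is continuous in $t_i\in[0,\infty]$, uniformly in the opponents' times only, then the same holds provided that $\cF_t$ is atomless for every $t>0$. For infinite $I$, no other filtration gives existence in all such games (Theorem~\ref{t2}).
\end{itemize}
The first theorem contains the result of \cite{Z1}. The second applies, for instance, to a Brownian filtration. For payoffs that are Lipschitz in the own time, the two theorems lead to a necessary and sufficient condition on the Lipschitz constants and the filtration (Corollary~\ref{c1}).

The proof in \cite{Z2} is an induction on the number of players, which is not available here. We first solve a turn-based game whose length is a countable ordinal. Under the first hypothesis, the turns of countably many players can be placed on a well-ordered family of stopping times, and this proves Theorem~\ref{t1}. Under the second hypothesis, the dates at which the players must decide may be dense, so that no decision is the first one. We then use a Baire category argument. It lets finitely many players, by acting in a prescribed way, make the rest of the population almost irrelevant to a given finite group. The randomness in the filtration is used to call on each player for this service only with small probability.

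For Dynkin games, which end at the first stop, randomized $\eps$-equilibria exist in continuous time for two players with right continuous payoffs \cite{LS}, and may fail to exist for three \cite{LSV}. Our hypotheses, like those of \cite{Z1,Z2}, exclude a jump in a player's payoff when she overtakes an opponent. Games with infinitely many players may have no equilibrium even with two actions each \cite{Pe}. In discrete time, countably many players are considered in \cite{AFPS,CFHP}, and games without a first move in \cite{AFS}. We know of no earlier existence result for the game of \cite{Z1} with infinitely many players.

Several ideas are borrowed. Letting each player act as in her own zero-sum game, and punishing deviations, is the device of Mertens and Neyman (see \cite{Me}); it also underlies \cite{Z1,Z2}. Stopping when a value process comes close to an obstacle is as in \cite{LM}. Combining Baire category with rarely chosen blocks of coordinates goes back to Blackwell \cite{Bl}. Simon, Solan and Tomkowicz \cite{SST} use a rich filtration in place of a public lottery, in discrete-time Dynkin games with finitely many players. Our main counterexample is a timing version of Yablo's paradox \cite{Ya}.

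Section 2 describes the game and states the results. Section 3 reduces existence to the construction of threats for countably many players. Section 4 solves the turn-based case. The two theorems are proved in Sections 5 and 6.

\section{The setup and the main results}
The filtration satisfies the usual conditions, and $\cF=\cF_\infty$. We write $\cT$ for the set of $[0,\infty]$-valued stopping times, and $\E[\xi;A]:=\E[\xi1_A]$. Finite sets count as countable. Every product $[0,\infty]^J$ carries the product $\sigma$-field, and a profile $t\in[0,\infty]^I$ is also written $(t_i,t_{-i})$. Two profiles $t,t'\in[0,\infty]^J$
\begin{itemize}
\item \emph{agree before $s$} if $t_j\wedge s=t_j'\wedge s$ for every $j$;
\item \emph{agree through $s$} if, for every $j$, either $t_j=t_j'$ or $t_j\wedge t_j'>s$.
\end{itemize}
Both are equivalence relations, and the second implies the first.

\begin{definition}
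A \emph{stopping strategy} of player $i$ is a measurable map $\phi:[0,\infty]^{I\setminus\{i\}}\times\Omega\to[0,\infty]$ such that
\begin{enumerate}
\item $\phi(\sigma):=\phi(\sigma(\cdot),\cdot)\in\cT$ for every $\sigma\in\cT^{I\setminus\{i\}}$;
\item if $t$ and $t'$ agree before $s$ and $\phi(t,\omega)\leq s$, then $\phi(t',\omega)=\phi(t,\omega)$.
\end{enumerate}
An \emph{outcome} of a family $(\phi^i)_{i\in I}$ of strategies is a map $\tau:\Omega\to[0,\infty]^I$ with $\tau_i(\omega)=\phi^i(\tau_{-i}(\omega),\omega)$ for all $i$ and $\omega$.
\end{definition}

Condition (2) is a pathwise form of the Type I non-anticipativity of \cite{BZ}. All strategies in this paper are pure. The next assumption is part of what we mean by a game.

\begin{assumption}\label{a0}
Each $U^i:[0,\infty]^I\times\Omega\to\R$ is measurable, and there is an integrable random variable $K$ with $|U^i(t,\omega)|\leq K(\omega)<\infty$ for all $i,t,\omega$.
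\end{assumption}

We do not need $U^i(t)$ to be known at time $\sup_jt_j$. With infinitely many players, a family of strategies may have no outcome, or several. We therefore make well-posedness part of the equilibrium concept.

\begin{definition}\label{d1}
A family $(\phi^i)_{i\in I}$ is an \emph{$\eps$-Nash equilibrium} if the following hold.
\begin{enumerate}
\item It has exactly one outcome $\tau$, and $\tau\in\cT^I$.
\item If one $\phi^i$ is replaced by any strategy of player $i$, then the new family has exactly one outcome $\tau'$. Moreover, $\tau'\in\cT^I$, the profiles $\tau'_{-i}$ and $\tau_{-i}$ agree through $\tau_i\wedge\tau_i'$, and
$$\E[U^i(\tau')]\leq\E[U^i(\tau)]+\eps.$$
\end{enumerate}
\end{definition}

The agreement condition says that a deviation does not alter the past.

\begin{remark}
For two players and countable $\Omega$ we recover the game of \cite{Z1}. A strategy $(\rho_0,\rho_1)$ of that paper corresponds to
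$$\phi(t)=\rho_01_{\{\rho_0\leq t\}}+\rho_1(t)1_{\{\rho_0>t\}}.$$
Conversely, given $\phi$, take $\rho_0=\phi(\infty)$, and let $\rho_1(t)$ be $\phi(t)$ on $\{t<\rho_0\}$ and $\infty$ elsewhere. The unique outcome is the pair $(\rho[\tau],\tau[\rho])$ of \cite{Z1}, and everything in Definition~\ref{d1} except the payoff inequality is automatic.
\end{remark}

Our regularity conditions concern the effect of a player's time on her own payoff. Set
$$\Delta^i(s,s',\omega):=\sup_{t_{-i}}\left|U^i(s,t_{-i},\omega)-U^i(s',t_{-i},\omega)\right|.$$

\begin{assumption}\label{aR}
For all $\omega$ and $s\in[0,\infty)$, $\lim_{s'\searrow s}\sup_{i\in I}\Delta^i(s,s',\omega)=0$.
\end{assumption}

\begin{assumption}\label{aC}
For all $i$, $\omega$ and $s\in[0,\infty]$, $\lim_{s'\to s}\Delta^i(s,s',\omega)=0$.
\end{assumption}

Neither condition is uniform in $\omega$. We can now state our results.

\begin{theorem}\label{t1}
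For any set $I$, a game satisfying Assumptions~\ref{a0} and~\ref{aR} has an $\eps$-Nash equilibrium for every $\eps>0$.
\end{theorem}

\begin{theorem}\label{t2}
For any infinite set $I$, the following are equivalent.
\begin{enumerate}
\item $(\Omega,\cF_t,\PP)$ is atomless for every $t>0$.
\item Every game satisfying Assumptions~\ref{a0} and~\ref{aC} has an $\eps$-Nash equilibrium for every $\eps>0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c1}
Fix positive numbers $(\lambda_i)_{i\in I}$, and consider the games with
\begin{equation}\label{eLip}
|U^i|\leq1\quad\text{and}\quad\Delta^i(s,s',\omega)\leq\lambda_i\,|s\wedge1-s'\wedge1|,\qquad i\in I.
\end{equation}
All of them have $\eps$-Nash equilibria for every $\eps>0$ if and only if $\sup_i\lambda_i<\infty$ or $\cF_t$ is atomless for every $t>0$.
\end{corollary}

\begin{remark}
Product measurability makes each payoff depend on countably many players. Without it, Theorem~\ref{t1} is false. Let $\Omega$ be a point and let $I$ be uncountable. Put $U^i(t)=t_i\wedge1$ if uncountably many $j$ have $t_j<1/2$, and $U^i(t)=-(t_i\wedge1)$ otherwise. Assumption~\ref{aR} holds. Suppose that $\tau$ is the outcome of an $\eps$-Nash equilibrium, and let $J=\{j:\tau_j<1/2\}$.

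If $J$ is countable, a player outside $J$ gains at least $1/2$ by stopping at $0$. If $J$ is uncountable, then $\{j:\tau_j\leq\tau_i\}$ is uncountable for some $i\in J$, since countably many sets of this form cover $J$. This player gets $1$ instead of $\tau_i<1/2$ by never stopping. Hence $\eps\geq1/2$.
\end{remark}

\section{Reduction to threats}
We often use the following fact, which we call \emph{pasting at $\theta$}. Let $\theta,\sigma_0,\sigma_1,\dots$ be stopping times, and let $(A_n)_{n\geq1}$ be an $\cF_\theta$-measurable partition of $\Omega$ with $\sigma_n\wedge\theta=\sigma_0\wedge\theta$ on $A_n$. Then $\sigma=\sum_{n\geq1}\sigma_n1_{A_n}$ is a stopping time, because
$$\{\sigma\leq u\}=\{\theta>u,\ \sigma_0\leq u\}\cup\bigcup_{n\geq1}\big(A_n\cap\{\theta\leq u,\ \sigma_n\leq u\}\big).$$
The same is true when time runs through a countable ordinal.

\begin{definition}\label{d2}
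Let $\tau\in\cT^I$. An \emph{$\eps$-threat against player $i$} at $\tau$ is a measurable map $\Psi:[0,\infty]\times\Omega\to[0,\infty]^{I\setminus\{i\}}$ such that
\begin{itemize}
\item[(T1)] $\Psi(s,\omega)$ and $\Psi(s',\omega)$ agree through $s\wedge s'$, for all $s,s',\omega$;
\item[(T2)] $\Psi(\rho)\in\cT^{I\setminus\{i\}}$ for all $\rho\in\cT$;
\item[(T3)] $\Psi(\tau_i)=\tau_{-i}$ everywhere;
\item[(T4)] $\E[U^i(\rho,\Psi(\rho))]\leq\E[U^i(\tau)]+\eps$ for all $\rho\in\cT$.
\end{itemize}
The profile $\tau$ is \emph{$\eps$-stable} if there is such a threat against every player.
\end{definition}

\begin{lemma}\label{l1}
Let $I$ be partitioned into countable blocks, and let $\tau\in\cT^I$. Suppose that against each $i$ there is an $\eps$-threat $\Psi^i$ with $\Psi^i_j\equiv\tau_j$ for all $j$ outside the block of $i$. Then $\tau$ is the outcome of an $\eps$-Nash equilibrium.
\end{lemma}
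\begin{proof}
We suppress $\omega$. Given a profile $t$, let $d_k=t_k\wedge\tau_k$ if $t_k\neq\tau_k$, and $d_k=\infty$ otherwise. Say that $j$ \emph{blames} another member $k$ of her block if $d_k<\tau_j$ and $d_k<d_l$ for all $l\notin\{j,k\}$ in that block. She blames at most one player. Define
$$\phi^j(t_{-j}):=\begin{cases}\Psi^k_j(t_k),&\text{if $j$ blames $k$},\\ \tau_j,&\text{if $j$ blames nobody}.\end{cases}$$
By (T1) and (T3), $\Psi^k(t_k)$ agrees with $\tau_{-k}$ through $d_k$. Hence
\begin{equation}\label{e1}
\phi^j(t_{-j})\wedge\tau_j>d_k\quad\text{if $j$ blames $k$}.
\end{equation}

\textbf{Step 1}: $\phi^j$ is a strategy. It is measurable because the block is countable. If the $t_k$ are stopping times, so are the $d_k$. Then $\phi^j(t_{-j})\in\cT$ by (T2), \eqref{e1} and pasting at $\inf_kd_k$, the infimum being over the other members of the block.

Now let $t_{-j}$ and $t'_{-j}$ agree before $s$, with $\phi^j(t_{-j})\leq s$. The numbers $d_k\wedge s$ are the same for both profiles. If $j$ blames $k$ at $t_{-j}$, then $d_k<s$ by \eqref{e1}, so she blames $k$ at $t'_{-j}$ too. Since $\Psi^k(t_k)$ and $\Psi^k(t_k')$ agree through $s$, we get $\phi^j(t'_{-j})=\phi^j(t_{-j})$. If $j$ blames nobody at $t_{-j}$, then $\tau_j\leq s$, and so she blames nobody at $t'_{-j}$ either.

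\textbf{Step 2}: outcomes. The blocks do not interact, so we work in one of them. Call $k$ the \emph{first deviator} if $d_k<\infty$ and $d_k<d_l$ for all $l\neq k$ in the block. By \eqref{e1},
\begin{equation}\label{e2}
t_j=\phi^j(t_{-j})\neq\tau_j\quad\Longrightarrow\quad\text{there is a first deviator, and she is not $j$.}
\end{equation}
In particular, a player who follows her strategy is never the first deviator. If all players follow, then \eqref{e2} forces $t=\tau$, which is indeed an outcome.

Suppose next that $t_i=s$ and that all $j\neq i$ follow. If $s=\tau_i$, then again $t=\tau$. If $s\neq\tau_i$, then $i$ is the first deviator, either because nobody else deviates or by \eqref{e2}. A player $j$ with $\tau_j>d_i$ then blames $i$, and a player $j$ with $\tau_j\leq d_i$ blames nobody. In both cases $t_j=\Psi^i_j(s)$. Conversely, $i$ is the first deviator at $(s,\Psi^i(s))$, and the same computation shows that all $j\neq i$ follow at this profile.

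Thus, if $i$ uses a strategy $\phi$, the outcomes correspond to the solutions of $s=\phi(\Psi^i(s))$. Since $\Psi^i(s)$ and $\Psi^i(\infty)$ agree before $s$, non-anticipativity shows that the unique solution is $\rho=\phi(\Psi^i(\infty))\in\cT$. The outcome $(\rho,\Psi^i(\rho))$ meets the requirements of Definition~\ref{d1} by (T1)--(T4).
\end{proof}

\begin{lemma}\label{l2}
To prove Theorem~\ref{t1}, or the implication $(1)\Rightarrow(2)$ of Theorem~\ref{t2}, it suffices to show under the same hypotheses that $\eps$-stable profiles exist for all $\eps>0$ whenever $I$ is countable and $|U^i|\leq1$.
\end{lemma}
\begin{proof}
Take $K\geq1$, and replace $U^i$ by $U^i/K$ and $d\PP$ by $K\,d\PP/\E[K]$. This divides all expected payoffs by $\E[K]$ and preserves the hypotheses. So we may assume $|U^i|\leq1$.

Being product measurable, $U^i$ depends only on $\omega$ and on the coordinates in a countable set $N(i)\subset I$. We form blocks by transfinite recursion. Pick an unassigned player, take the smallest set that contains her and contains $N(i)$ along with each $i$, and remove from it the players already assigned. Each block is countable, and $N(i)$ lies in the union of the block of $i$ and the earlier blocks.

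Define $\tau$ block by block. Substituting the stopping times of the earlier blocks into the payoffs of the current block gives a game with countably many players that satisfies the same hypotheses. Choose an $\eps$-stable profile for it. When $\tau$ has been defined on all of $I$, extend each threat by $\tau_j$ outside its block, and apply Lemma~\ref{l1}.
\end{proof}

\section{Turn-based case}
In this section $I$ is countable, $\kappa$ is a countable ordinal, and $(\cG_\alpha)_{\alpha\leq\kappa}$ is an increasing family of $\sigma$-fields with $\cG_\kappa=\cF$. Each $\alpha<\kappa$ is a \emph{turn} of exactly one player. Let $\Lambda_i$ consist of $\kappa$ and the turns of $i$, and let $\cR_i$ be the set of $\Lambda_i$-valued $(\cG_\alpha)$-stopping times. The payoffs are measurable maps $W^i:\prod_j\Lambda_j\times\Omega\to[-1,1]$. Threats and stability are defined as in Definition~\ref{d2}, with $\Lambda_j$, $\cR_j$ and $W^i$ in place of $[0,\infty]$, $\cT$ and $U^i$.

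Fix a player $i$. For $b\in\prod_{j\neq i}\cR_j$ and $\alpha\in\Lambda_i$, let $\cB_\alpha(b)$ be the set of $c\in\prod_{j\neq i}\cR_j$ that agree with $b$ through $\alpha$ for every $\omega$. Define
\begin{align*}
L^i_\alpha(b)&:=\essinf_{c\in\cB_\alpha(b)}\E[W^i(\alpha,c)\,|\,\cG_\alpha],\\
S^i_\alpha(b)&:=\esssup_{r\in\cR_i,\ r\geq\alpha}\E[L^i_r(b)\,|\,\cG_\alpha],\\
V^i_\alpha(b)&:=\essinf_{c\in\cB_\alpha(b)}S^i_\alpha(c).
\end{align*}
Here $L^i_r=\sum_\alpha L^i_\alpha1_{\{r=\alpha\}}$, and similarly for $S^i_r$. Thus $L^i_\alpha$ is what player $i$ secures by stopping at $\alpha$, and $V^i_\alpha$ is the level to which the others can hold her from $\alpha$ on. At $\alpha=\kappa$, all three equal $W^i(\kappa,b)$. Relations involving these variables hold almost surely.

\begin{lemma}\label{l3}
Let $\alpha\in\Lambda_i$ and $A\in\cG_\alpha$.
\begin{enumerate}
\item If $b$ and $b'$ agree through $\alpha$ on $A$, then $L^i_\alpha(b)=L^i_\alpha(b')$ and $V^i_\alpha(b)=V^i_\alpha(b')$ on $A$.
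\item If $c=c'$ on $A$, then $S^i_\alpha(c)=S^i_\alpha(c')$ on $A$.
\item Each of the three essential bounds is an $L^1$-limit of members of the family that defines it.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $b,b'$ be as in (1). By pasting at $\alpha$, every $c\in\cB_\alpha(b)$ coincides on $A$ with $c1_A+b'1_{A^c}\in\cB_\alpha(b')$, and the roles of $b$ and $b'$ can be exchanged. This gives (1) for $L^i$. Applying it at every $\beta\in\Lambda_i$ with $\beta\geq\alpha$ gives (2). The same pasting and (2) now give (1) for $V^i$.

Finally, pasting two competitors along the $\cG_\alpha$-event on which the first is better shows that each family is directed. Its essential bound is therefore the limit of a monotone sequence of members \cite[Proposition VI-1-1]{Ne}, and (3) follows from boundedness.
\end{proof}

\begin{proposition}\label{p1}
The turn-based game has an $\eta$-stable profile for every $\eta>0$.
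\end{proposition}
\begin{proof}
It is enough to construct a $3\eta$-stable profile $a$.

\textbf{Step 1}: the profile. We proceed by transfinite recursion. Let $\alpha$ be a turn of $i$, and let $a^{<\alpha}$ be the profile that records the stops made before $\alpha$ and assigns $\kappa$ to the remaining players. If $i$ has not stopped yet, she stops at $\alpha$ on the event
$$\left\{V^i_\alpha(a^{<\alpha}_{-i})\leq L^i_\alpha(a^{<\alpha}_{-i})+\eta\right\}\in\cG_\alpha.$$
A player who stops at none of her turns is assigned $\kappa$. This defines $a\in\prod_j\cR_j$. No opponent of $i$ can stop at $\alpha$, so $a_{-i}$ agrees with $a_{-i}^{<\alpha}$ through $\alpha$.

From now on we fix $i$, drop it as a superscript, and put $\theta=a_i$. By Lemma~\ref{l3}(1), for every $\alpha\in\Lambda_i$, including $\kappa$,
\begin{equation}\label{e3}
\begin{aligned}
V_\alpha(a_{-i})&>L_\alpha(a_{-i})+\eta&&\text{on }\{\alpha<\theta\},\\
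V_\alpha(a_{-i})&\leq L_\alpha(a_{-i})+\eta\leq\E[W(a)\,|\,\cG_\alpha]+\eta&&\text{on }\{\alpha=\theta\}.
\end{aligned}
\end{equation}

\textbf{Step 2}: the threat. Take $\eta_\alpha>0$ with $\sum_{\alpha\in\Lambda_i}\eta_\alpha\leq\eta$. By Lemma~\ref{l3}(3), there are $c^\alpha\in\cB_\alpha(a_{-i})$ with
$$\E[S_\alpha(c^\alpha)-V_\alpha(a_{-i})]\leq\eta_\alpha.$$
Let $c=c^\alpha$ on $\{\theta=\alpha\}$. By pasting at $\theta$, this is a profile of stopping times, and it agrees with $a_{-i}$ through $\theta$. Write $L_\alpha=L_\alpha(c)$ and $S_\alpha=S_\alpha(c)$. Choose $b^\alpha\in\cB_\alpha(c)$ with $\E[W(\alpha,b^\alpha)-L_\alpha]\leq\eta_\alpha$, and set
$$\psi(\alpha):=a_{-i}1_{\{\theta=\alpha\}}+b^\alpha1_{\{\theta\neq\alpha\}}.$$
Then $\psi(\alpha)\in\cB_\alpha(c)$ for all $\alpha$. This gives (T1) and, by pasting, (T2). Property (T3) is clear.

\textbf{Step 3}: the payoff. On $\{\alpha<\theta\}$ we have $L_\alpha=L_\alpha(a_{-i})$ and $V_\alpha(a_{-i})=V_\alpha(c)\leq S_\alpha$. On $\{\alpha=\theta\}$ we have $S_\alpha=S_\alpha(c^\alpha)$. So \eqref{e3} yields
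\begin{gather}
L_\alpha\leq S_\alpha-\eta\quad\text{on }\{\alpha<\theta\},\label{e4}\\
\E[S_\theta;A]\leq\E[W(a);A]+2\eta,\quad A\in\cG_\theta.\label{e5}
\end{gather}
Let $v=\sup_{r\in\cR_i}\E[L_r]$. For all $r\in\cR_i$ and $A\in\cG_\theta$,
\begin{equation}\label{e6}
L_r\leq S_r,\qquad\E[L_{r\vee\theta};A]\leq\E[S_\theta;A],\qquad\E[S_r]\leq v.
\end{equation}
The first two inequalities follow from the definition of $S$. For the third, paste nearly optimal stopping times for the $S_\alpha$ along the events $\{r=\alpha\}$.

We claim that $v\leq\E[S_\theta]$. Let $\delta>0$ and choose $r$ with $\E[L_r]>v-\delta$. By \eqref{e4} and \eqref{e6}, $\E[L_r]\leq v-\eta\PP(r<\theta)$, so $\PP(r<\theta)<\delta/\eta$. Hence
$$v-\delta<\E[L_{r\vee\theta}]+2\delta/\eta\leq\E[S_\theta]+2\delta/\eta,$$
and the claim follows as $\delta\searrow0$.

Now let $r\in\cR_i$ be arbitrary. Since $\E[S_{r\wedge\theta}]\leq v\leq\E[S_\theta]$, we have
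$$\E[L_r;r<\theta]\leq\E[S_r;r<\theta]\leq\E[S_\theta;r<\theta].$$
Also $\E[L_r;r>\theta]\leq\E[S_\theta;r>\theta]$ by \eqref{e6}. Using the choice of the $b^\alpha$, these two bounds, and then \eqref{e5}, we obtain
\begin{align*}
\E[W(r,\psi(r))]&\leq\E[W(a);r=\theta]+\E[L_r;r\neq\theta]+\eta\\
&\leq\E[W(a);r=\theta]+\E[S_\theta;r\neq\theta]+\eta\leq\E[W(a)]+3\eta.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{t1}}
In this section $I$ is countable, $|U^i|\leq1$, Assumption~\ref{aR} holds, and $\eps>0$ is given. The suprema of payoffs that occur here and in Section 6 are taken over standard Borel spaces. They are $\cF$-measurable by the measurable projection theorem \cite[Chapter III]{DM}, since $\cF$ is complete.

\begin{lemma}\label{l4}
There are a countable ordinal $\kappa$, an assignment of each $\alpha<\kappa$ to a player, and a non-decreasing family $(\gamma_\alpha)_{\alpha\leq\kappa}$ in $\cT$ with the following properties.
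\begin{enumerate}
\item $\gamma_\kappa=\infty$, and $\gamma_\alpha<\gamma_{\alpha+1}$ on $\{\gamma_\alpha<\infty\}$ for $\alpha<\kappa$.
\item Let $\nu_i(s):=\min\{\alpha\in\Lambda_i:\gamma_\alpha\geq s\}$. Then $\E[\Delta^i(\rho,\gamma_{\nu_i(\rho)})]\leq\eps$ for all $i\in I$ and $\rho\in\cT$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\gamma_0=0$, and take suprema at limit ordinals. Given $\gamma_\alpha$ and $h>0$, let
$$Z_\alpha(h):=1_{\{\gamma_\alpha<\infty\}}\sup\left\{\Delta^i(s,s'):\ i\in I,\ s,s'\in[\gamma_\alpha,\gamma_\alpha+2h]\right\}.$$
By Assumption~\ref{aR} and dominated convergence, $\E[Z_\alpha(2^{-n})\,|\,\cF_{\gamma_\alpha}]\to0$ a.s. Hence there is an $\cF_{\gamma_\alpha}$-measurable $h_\alpha$, with values in $\{2^{-n}:n\geq0\}$, such that $Z_\alpha:=Z_\alpha(h_\alpha)$ satisfies $\E[Z_\alpha\,|\,\cF_{\gamma_\alpha}]<\eps$ a.s. If $\alpha=\beta+1$, we also require $h_\alpha\leq h_\beta/2$. Let $Y^\alpha$ be a right continuous version of the martingale $\E[Z_\alpha\,|\,\cF_t]$, and define
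$$\gamma_{\alpha+1}:=(\gamma_\alpha+h_\alpha)\wedge\inf\{t\geq\gamma_\alpha:Y^\alpha_t>\eps\}.$$
By right continuity, $\gamma_{\alpha+1}>\gamma_\alpha$ a.s.\ on $\{\gamma_\alpha<\infty\}$. So $\E[e^{-\gamma_\alpha}]$ decreases strictly until it vanishes, which must happen at a countable ordinal. Let $\kappa$ be a countable limit ordinal with $\gamma_\kappa=\infty$ a.s. On the null set where (1) fails, reset $\gamma_\alpha=\infty$ for all $\alpha\geq1$. Then (1) holds everywhere.

Take a sequence $(i_n)_{n\geq0}$ in which every player occurs infinitely often. Write $\alpha<\kappa$ as $\mu+n$, where $\mu$ is zero or a limit ordinal, and assign $\alpha$ to $i_n$.

Let $\rho\in\cT$. The events $A_\alpha=\{\gamma_\alpha\leq\rho<\gamma_{\alpha+1}\}\in\cF_\rho$, $\alpha<\kappa$, partition $\{\rho<\infty\}$. Player $i$ has a turn $\alpha+m$ with $1\leq m<\infty$, and a.s.
$$\gamma_{\alpha+m}\leq\gamma_\alpha+h_\alpha+h_{\alpha+1}+\cdots\leq\gamma_\alpha+2h_\alpha.$$
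Thus $\rho$ and $\gamma_{\nu_i(\rho)}$ both lie in $[\gamma_\alpha,\gamma_\alpha+2h_\alpha]$ a.s.\ on $A_\alpha$. They coincide on $\{\rho=\infty\}$. By optional sampling,
\[
\E[\Delta^i(\rho,\gamma_{\nu_i(\rho)})]\leq\sum_{\alpha<\kappa}\E[Z_\alpha;A_\alpha]=\sum_{\alpha<\kappa}\E[Y^\alpha_\rho;A_\alpha]\leq\eps.\qedhere
\]
\end{proof}

Consider the turn-based game with $\cG_\alpha=\cF_{\gamma_\alpha}$ and $W^i((\alpha_j)_j)=U^i((\gamma_{\alpha_j})_j)$. By Proposition~\ref{p1} it has an $\eps$-stable profile $a$, with threats $\psi^i$. Define
$$\tau_j:=\gamma_{a_j}\qquad\text{and}\qquad\Psi^i_j(s):=\gamma_{\psi^i_j(\nu_i(s))}.$$

\begin{proposition}\label{p2}
The profile $\tau$ is $2\eps$-stable. Consequently, Theorem~\ref{t1} is true.
\end{proposition}
\begin{proof}
If $r\in\cR_j$, then $\gamma_r\in\cT$, because $\{\gamma_r\leq u\}=\bigcup_\alpha\{r=\alpha,\gamma_\alpha\leq u\}$. If $\rho\in\cT$, then $\nu_i(\rho)\in\cR_i$, because $\{\rho\leq\gamma_\alpha\}\in\cG_\alpha$. Hence $\tau\in\cT^I$ and (T2) holds.

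Let $s<s'$. The indices $\psi^i_j(\nu_i(s))$ and $\psi^i_j(\nu_i(s'))$ are either equal or both greater than $\nu_i(s)$. In the second case both corresponding times are at least $\gamma_{\nu_i(s)+1}>s$. This is (T1).

If $\tau_i<\infty$, then $\nu_i(\tau_i)=a_i$, and (T3) follows. If $\tau_i=\infty$, then $\nu_i(\infty)\leq a_i$, so $\psi^i(\nu_i(\infty))$ agrees with $a_{-i}$ through $\nu_i(\infty)$. All later indices correspond to the time $\infty$, so (T3) holds again.

Finally, let $\rho\in\cT$ and $r=\nu_i(\rho)$. By Lemma~\ref{l4}(2),
$$\E[U^i(\rho,\Psi^i(\rho))]\leq\E[W^i(r,\psi^i(r))]+\eps\leq\E[W^i(a)]+2\eps=\E[U^i(\tau)]+2\eps.$$
The theorem now follows from Lemma~\ref{l2}.
\end{proof}

\section{Proof of Theorem~\ref{t2}}
We begin with $(1)\Rightarrow(2)$ and use Lemma~\ref{l2}. For finitely many players Assumption~\ref{aC} implies Assumption~\ref{aR}, so Proposition~\ref{p2} applies. We may therefore take $I=\N=\{0,1,\dots\}$ and $|U^i|\leq1$. Fix $\eps\in(0,1)$.

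Since $[0,\infty]$ is compact, the continuity in Assumption~\ref{aC} is uniform in $s$ for each $i$ and $\omega$. By dominated convergence, there are pairwise disjoint, finite, nonempty sets $Q_i\subset(0,\infty)$ such that
\begin{equation}\label{e7}
\E\Big[\sup_{s\in[0,\infty]}\Delta^i(s,\lceil s\rceil_i)\Big]\leq\eps,
\end{equation}
where $\lceil s\rceil_i$ is the smallest element of $\bar Q_i:=Q_i\cup\{\infty\}$ that is at least $s$. Let $e_i=\min Q_i>0$, and let $\cT_i$ be the set of $\bar Q_i$-valued stopping times.

Give each $\cT_j$ the discrete topology, and let $X_n=\prod_{j\geq n}\cT_j$. These spaces are completely metrizable, so the Baire category theorem holds in them. The following notions and Lemma~\ref{l5} are stated for $X_0$, and apply equally to every $X_n$.

A \emph{string} is a finite sequence $w=(w_0,\dots,w_{|w|-1})$ with $w_j\in\cT_j$. Let $[w]\subset X_0$ be the open set of sequences that begin with $w$. For $x\in X_0$, define the event
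$$M(x,w):=\{\omega:\ x_j(\omega)=w_j(\omega)\text{ for all }j<|w|\}.$$
A set of strings is \emph{rich} if it is closed under extension and contains an extension of every string. Finite intersections of rich sets are rich. A \emph{test} is a sequence $(\cD_k)_{k\geq1}$ of rich sets. We say that $x$ \emph{passes} the test if one can choose $w^k\in\cD_k$, for all large $k$, so that
$$\PP\big(M(x,w^k)\text{ occurs for infinitely many }k\big)=1.$$
Each single event $M(x,w^k)$ may have small probability, and this is what we will exploit.

Let $f:[0,\infty]^\N\times\Omega\to\R$ be bounded and measurable, and write $f(x)=f(x(\cdot),\cdot)$. A test \emph{controls} $f$ if, for every $k$ and $w\in\cD_k$, there is a bounded random variable $\xi$ such that
\begin{equation}\label{e8}
\E\big[|f(x)-\xi|;M(x,w)\big]\leq2^{-k}\quad\text{for every $x$ that passes the test.}
\end{equation}

\begin{lemma}\label{l5}
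Any finite family of bounded measurable functions is controlled by a single test.
\end{lemma}
\begin{proof}
Intersecting finitely many tests term by term preserves control, so it suffices to treat one function. The same observation and a shift of the index $k$ show that the functions controlled by some test form a vector space. This space contains every $f$ that depends only on $\omega$ and the first $n$ coordinates: take for $\cD_k$ all strings of length at least $n$. By the functional monotone class theorem \cite[Chapter I]{DM}, it remains to prove that the space is closed under bounded pointwise limits.

Let $f_n\to f$ pointwise, with $|f_n|\leq1$, and let $(\cD^n_k)_k$ control $f_n$. Put $\cD_k=\bigcap_{n\leq k}\cD^n_k$, and let $G$ be the set of $x$ that pass $(\cD_k)$. Every such $x$ passes each test $(\cD^n_k)_k$. Moreover, $G$ contains the dense $G_\delta$ set
$$G_0:=\bigcap_k\bigcup_{w\in\cD_k}[w].$$

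\textbf{Step 1}: $x\mapsto f_n(x)$ is continuous from $G$ to $L^1$. Let $x\in G$ pass the test by means of the strings $w^k$, and let $\delta>0$. Take $k_1\geq n$ large, with $2^{-k_1}<\delta$. Then take $k_2$ such that the union of the events $M(x,w^k)$, $k_1\leq k\leq k_2$, has probability greater than $1-\delta$. If $y\in G$ shares a long enough initial segment with $x$, then $M(y,w^k)=M(x,w^k)$ for these $k$. Applying \eqref{e8} for $f_n$ to both $x$ and $y$ gives
$$\E|f_n(x)-f_n(y)|\leq\sum_{k\geq k_1}2\cdot2^{-k}+2\delta\leq6\delta.$$

\textbf{Step 2}: a category argument. Fix a string $p$ and $\delta>0$. The sets
$$F_n:=\{x\in G:\ \E|f_m(x)-f_n(x)|\leq\delta\text{ for all }m\geq n\}$$
are closed in $G$ by Step 1, and they cover $G$ by dominated convergence. Since $G\cap[p]$ is not meager, there are $n$ and an extension $w$ of $p$ such that $F_n\cap[w]$ is dense in $[w]$. Hence $G\cap[w]\subset F_n$. After extending $w$ further, we may assume by the control of $f_n$ that, for some bounded $\xi$,
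\begin{equation}\label{e9}
\E\big[|f_n(x)-\xi|;M(x,w)\big]\leq\delta,\qquad x\in G.
\end{equation}

\textbf{Step 3}: localization. Let $x\in G$ be arbitrary, not necessarily in $[w]$. For $N\geq|w|$, choose $z\in X_N$ such that both
$$y=(x_0,\dots,x_{N-1},z)\quad\text{and}\quad y'=(w,x_{|w|},\dots,x_{N-1},z)$$
belong to $G_0$. This is possible because each of the two conditions defines a dense $G_\delta$ subset of $X_N$. Now $y'\in F_n$, and $y=y'$ on $M(x,w)$. Therefore
$$\E\big[|f_m(y)-f_n(y)|;M(x,w)\big]\leq\delta,\qquad m\geq n.$$
As $N\to\infty$ we have $y\to x$, so by Step 1 the same bound holds with $x$ in place of $y$. Letting $m\to\infty$ and using \eqref{e9}, we get
$$\E\big[|f(x)-\xi|;M(x,w)\big]\leq2\delta,\qquad x\in G.$$

Let $\cD'_k$ be the set of $w\in\cD_k$ for which this bound holds with $2\delta=2^{-k}$ and some bounded $\xi$. The bound is inherited by extensions of $w$, and $p$ was arbitrary. So $\cD'_k$ is rich. Every $x$ that passes $(\cD'_k)$ lies in $G$, and thus this test controls $f$.
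\end{proof}

We now construct strings $w^k$ of lengths $0=N_0<N_1<\cdots$, together with independent events $D_1,D_2,\dots$ such that
\begin{equation}\label{e10}
\PP(D_k)=\eps\qquad\text{and}\qquad D_k\in\cF_{e_j}\text{ for all }j<N_k.
\end{equation}
On $D_k$, the first $N_k$ players will stop according to $w^k$. Define $\ell(j)$ by $N_{\ell(j)-1}\leq j<N_{\ell(j)}$. For $k\geq\ell(j)$, let
$$C^k_j:=\bigcap_{\ell(j)\leq l<k}D_l^c\in\cF_{e_j}.$$
This is the event that the time of player $j$ is still undecided when stage $k$ begins. The string $w^0$ is empty. Stage $k\geq1$ has four parts, in which $n=N_{k-1}$.

\textbf{(a)} By Lemma~\ref{l5}, choose a test $(\cD^k_m)_m$ on $X_n$ that controls the finitely many functions $x\mapsto U^i(t,x)$, where $i<n$ and $t\in\prod_{j<n}\bar Q_j$. Call it the $k$-th test. Taking a string $q^k\in\cD^k_m$ with $m$ large, we obtain random variables $W^{i,k}(t)$ such that
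\begin{equation}\label{e11}
\sum_{i<n}\sum_t\E\big[|U^i(t,x)-W^{i,k}(t)|;M(x,q^k)\big]\leq\eps2^{-k}
\end{equation}
for every $x\in X_n$ that passes the $k$-th test. By truncation, we may assume $|W^{i,k}(t)|\leq1$.

\textbf{(b)} For $j<n$, let $H^k$ act on the $j$-th coordinate of a profile by
$$(H^kt)_j:=t_j\text{ on }C^k_j,\qquad(H^kt)_j:=w^{k-1}_j\text{ off }C^k_j.$$
By pasting at $e_j$, this maps $\cT_j$ into itself. Consider the turn-based game among the players $j<n$ in which the turns of $j$ are the dates in $Q_j$, the last index is $\infty$, the information at date $u$ is $\cF_u$, and the payoffs are $W^{i,k}(H^kt)$. By Proposition~\ref{p1}, it has an $\eps2^{-k}$-stable profile $a^k$, with threats $\psi^{i,k}$. For $k=1$ there are no such players, and $a^1$ is empty.

\textbf{(c)} Extend the string $(H^ka^k,q^k)$ to a string $w^k$, of length $N_k>n$, such that
$$(w^k_j)_{N_{l-1}\leq j<N_k}\in\cD^l_k,\qquad l=1,\dots,k.$$
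This is possible because these $k$ sets are rich.

\textbf{(d)} Let $u=\min_{j<N_k}e_j>0$, and let $A_1,\dots,A_m$ be the partition generated by $D_1,\dots,D_{k-1}$. The vector measure $D\mapsto(\PP(D\cap A_l))_{l\leq m}$ on $\cF_u$ is atomless, by hypothesis (1). Its range is convex by Lyapunov's theorem \cite[Theorem 5.5]{Ru}. So we can choose $D_k\in\cF_u$ with $\PP(D_k\cap A_l)=\eps\PP(A_l)$ for all $l$. This gives \eqref{e10} and independence.

For each $j$, the events $B^k_j:=C^k_j\cap D_k$, $k\geq\ell(j)$, are disjoint, belong to $\cF_{e_j}$, and cover $\Omega$ up to a null set. Put $\tau_j=w^k_j$ on $B^k_j$, and $\tau_j=\infty$ on the null set. Then $\tau_j\in\cT_j$ by pasting at $e_j$.

\begin{proposition}\label{p3}
The profile $\tau$ is $6\eps$-stable. Consequently, $(1)$ implies $(2)$ in Theorem~\ref{t2}.
\end{proposition}
\begin{proof}
On $B^l_j$ we have $w^k_j=w^{k-1}_j$ for all $k>l$, by the definition of $H^k$. It follows that
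\begin{equation}\label{e12}
\tau_j=w^k_j\text{ on }D_k,\qquad j<N_k.
\end{equation}
By the second Borel--Cantelli lemma, infinitely many $D_k$ occur a.s. Together with (c) and \eqref{e12}, this shows that for every $k$ the tail $x^k:=(\tau_j)_{j\geq N_{k-1}}$ passes the $k$-th test. Also $D_k\subset M(x^k,q^k)$.

Fix a player $i$. For $k>\ell(i)$, define
$$\Psi(s):=\big(H^k\psi^{i,k}(\lceil s\rceil_i),\,x^k\big)\quad\text{on }B^k_i.$$
On the rest of $\Omega$, which is $D_{\ell(i)}$ up to a null set, let $\Psi(s):=\tau_{-i}$.

Property (T1) is inherited from the $\psi^{i,k}$. On $B^k_i$ with $k>\ell(i)$, we have $\tau=(H^ka^k,x^k)$ by \eqref{e12}, and $H^k$ leaves the $i$-th coordinate unchanged. So $\tau_i=a^k_i$ there, and (T3) follows. For $\rho\in\cT$, put $r=\lceil\rho\rceil_i\in\cT_i$. The profile $\Psi(\rho)=\Psi(r)$ agrees with $\tau_{-i}$ through $r\wedge\tau_i\geq e_i$, so pasting at $e_i$ gives (T2).

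To prove (T4), fix $k>\ell(i)$. In the game of part (b), consider the deviation that equals $r$ on $B^k_i$ and $a^k_i$ elsewhere. It belongs to $\cT_i$, since $B^k_i\in\cF_{e_i}$. Stability of $a^k$ gives
$$\E\big[W^{i,k}(r,H^k\psi^{i,k}(r))-W^{i,k}(H^ka^k);B^k_i\big]\leq\eps2^{-k}.$$
We apply \eqref{e11} with $x=x^k$ to both terms, and obtain
$$\E\big[U^i(r,\Psi(r))-U^i(\tau);B^k_i\big]\leq3\eps2^{-k}.$$
The sum over $k>\ell(i)$ is at most $3\eps$. The event $D_{\ell(i)}$ contributes at most $2\eps$. By \eqref{e7}, replacing $r$ by $\rho$ adds at most $\eps$. Hence
$$\E[U^i(\rho,\Psi(\rho))]\leq\E[U^i(\tau)]+6\eps,$$
and Lemma~\ref{l2} completes the proof.
\end{proof}

We turn to the converse.

\begin{proposition}\label{p4}
Suppose that $\cF_T$ has an atom for some $T>0$, and that $\sup_{i\in I}\lambda_i=\infty$. Then some game with deterministic payoffs satisfying \eqref{eLip} has no $\eps$-Nash equilibrium for all sufficiently small $\eps>0$.
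\end{proposition}
\begin{proof}
A $\sigma$-field that contains an atomless one is atomless, so we may assume $T\leq1$. Let $A$ be an atom of $\cF_T$, and put $c_n=4^{-n}T$ for $n\geq1$. Choose distinct players, labeled $1,2,\dots$, with $\lambda_n\geq4/c_n$. All other players receive the payoff $0$.

Let $\beta_n(s)=(1-|s-2c_n|/c_n)^+$. Let $\pi_n$ be the continuous function that equals $1$ on $[0,3c_{n+1}]$, vanishes on $[c_n,\infty]$, and is affine in between. Call player $m$ \emph{active} at $t$ if $\beta_m(t_m)>1/2$. This forces $t_m<3c_m$. Define
$$U^n(t):=\begin{cases}-\beta_n(t_n)-\pi_n(t_n),&\text{if some $m>n$ is active},\\ \phantom{-}\beta_n(t_n)-\pi_n(t_n),&\text{otherwise}.\end{cases}$$
These payoffs are measurable and satisfy \eqref{eLip}.

Let $\tau$ be the outcome of an $\eps$-Nash equilibrium. Let player $n$ switch to the strategy that stops at $2c_n$ if no $m>n$ is active, and never stops otherwise. This is a strategy because $3c_{n+1}<2c_n$. At the new outcome $\tau'$ she receives $1$ if no $m>n$ is active, and $0$ otherwise.

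On $\{\tau_n\leq3c_{n+1}\}$ we have $U^n(\tau)=-1$, so she gains at least $1$. On the complement, $\tau'_{-n}$ and $\tau_{-n}$ agree through $3c_{n+1}$, so the same players $m>n$ are active at both outcomes. It follows that $U^n(\tau')\geq U^n(\tau)$ everywhere. Moreover, the gain is at least $1/2$ on
$$E_n:=\{\text{at $\tau$, both $n$ and some $m>n$ are active, or no $m\geq n$ is active}\}.$$
The events $E_n$ belong to $\cF_T$. They cover $\Omega$: if two players are active, take the smaller label, and otherwise take $n$ large. Hence $A\subset E_n$ a.s.\ for some $n$, and so $\eps\geq\PP(A)/2$.
\end{proof}

Condition \eqref{eLip} implies Assumption~\ref{aC}, and every infinite $I$ carries an unbounded family $(\lambda_i)$. Thus Proposition~\ref{p4} gives $(2)\Rightarrow(1)$, and Theorem~\ref{t2} is proved. When $\sup_i\lambda_i<\infty$, condition \eqref{eLip} also implies Assumption~\ref{aR}. Corollary~\ref{c1} therefore follows from the two theorems and Proposition~\ref{p4}.

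\begin{remark}
The equilibria above rely on threats, and we do not claim that they are subgame perfect. Continuity on $[0,\infty]$ serves in the proof of Proposition~\ref{p3} only to produce the finite sets in \eqref{e7}. We do not know whether right continuity, uniform in the opponents' times, would suffice in Theorem~\ref{t2}.
\end{remark}

\end{document}
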